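# THE $L_p$-NORM SOLUTION AS A FUNCTION OF $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1<p<\infty$, the problem $\min_x\|A^Tx-b\|_p^p$, with $m$ residuals, $n$ unknowns and $A$ of full rank, has a unique solution $x(p)$. The exponent is often chosen by trial, and we ask how complicated the path $x(p)$ can be. Every polynomial in $p$ that can be evaluated with $s$ multiplications is, to any accuracy on any bounded range of $p$, a component of $x(p)$ for a problem with $8s+8$ residuals. The reconstruction error caused by a single spike can rise and fall exponentially many times for $1<p\le1.5$, even when the $l_1$ solution is exact. Approximating the least such error over an interval of exponents in $(1,2]$ is NP-hard, even for 0-1 matrices. For $m\ge4n$, the largest number of strict residual sign patterns on a path is $(m/n)^n$ up to a factor $2^{O(n)}$. These examples are ill-conditioned. The objective value behaves much better: the solutions at $O(\epsilon^{-1/2}\log m)$ exponents, fixed in advance, include a $(1+\epsilon)$-approximate minimizer of every $l_p$ norm, $1\le p\le\infty$. This improves the known count $O(\epsilon^{-1}\log m)$, and it is optimal for small $\epsilon$ if $n$ may grow like $\log m$.

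**Key Words.** linear regression, discrete estimation, solution path, spike errors, parametric optimization, NP-hardness

**Subject Classification.** AMS/MOS: 41A50, 62J05, 65K05, 68Q17, 90C31.

## 1. Introduction.

Let $A$ be an $n\times m$ matrix of rank $n$ with columns $a_i$, let $b\in\Re^m$, and put $r(x)=A^Tx-b$. For $1<p<\infty$ the discrete estimation problem

$$\min_{x\in\Re^n}\|A^Tx-b\|_p^p \tag{1.1}$$

has exactly one solution $x(p)$. By uniqueness and compactness it is continuous in $p$. We call it the *solution path*.

Li [11], [12] developed the GNCS method so that one algorithm could handle a whole range of exponents, since a good exponent may have to be found by experiment. For a synthetic tomographic problem with spike errors, she observed in [11] that resistance to the spikes improves as $p$ is lowered towards one. Choosing $p$ in this way presumes that a few samples represent the path. We ask whether they do. Which functions of $p$ can occur as solutions of (1.1), and how hard is it to find the most resistant exponent?

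As an example, put $x_0=1$ and $y_j=\delta^2(x_j-4x_{j-1})/4$. For each $j=1,\dots,n$, take the four residuals

$$\delta^{3(j-1)}\big(1+2\delta x_{j-1}-y_j,\ \ 1-2\delta x_{j-1}-y_j,\ \ 1+y_j,\ \ 1+y_j\big). \tag{1.2}$$

Each involves at most two consecutive unknowns. We shall see that, as $\delta\to0$, uniformly for $1<p\le2$,

$$x_j(p)\to\frac{\sin^2(2^j\omega)}{\sin^2\omega},\qquad p=2-\sin^2\omega,\quad 0\le\omega<\frac\pi2, \tag{1.3}$$

where the quotient is $4^j$ at $\omega=0$. Between the least squares and $l_1$ ends of the path, the limit of $x_n$ returns to zero $2^{n-1}-1$ times, and it rises to at least one in between.

The earlier studies of the path that we know of concern its local regularity [6] and its limits as $p\to\infty$ or $p\to1$ (e.g., [4], [5]). Exponentially complicated paths are known when the parameter is the weight of a penalty, for support vector machines [8] and for the Lasso [13]. Those paths are piecewise linear, and their complexity comes from changes of the active set. In (1.2) no residual changes sign, and the oscillation comes entirely from the way the curvature of $|t|^p$ varies.

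We borrow several ideas. Obtaining polynomials from differences of a fixed nonlinear function is standard in the theory of neural networks [15]. Hardness proofs for polynomials in one variable go back to Plaisted [16]. Sugishita and Carvalho [17] prove hardness for bilevel linear programs with one upper-level variable by letting a lexicographically weighted problem read off the digits of that variable. We follow the same plan with the exponent as the variable.

One can also ask for a short list of points that contains a $(1+\epsilon)$-approximate minimizer of every $l_p$ norm. Monotonicity of the norm in $p$ gives a list of length $O(\epsilon^{-1}\log m)$ for an arbitrary feasible set; see Gupta, Moondra and Singh [9]. For convex feasible sets we show that the worst-case order is $\epsilon^{-1/2}\log m$. As in the analysis of the Lasso in [13], the square root comes from a duality gap that vanishes to second order.

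In §2 we construct $l_p$ problems whose solutions carry out a prescribed computation on $p$. In §3 we determine, up to a constant factor, how many residuals are needed to trace all polynomials of a given degree, and we count the sign patterns on a path. The matching bounds for approximate minimizers are proved in §4. Finally, in §5, the construction is applied to data containing one spike error.

Throughout, $q=p/(p-1)$, $\nu(p)=\min_x\|r(x)\|_p$, and logarithms are natural. We specify a problem by listing its residuals.

## 2. The construction.

A *program* of length $n$ is a list of affine functions $\alpha_j,\beta_j$ on $\Re^n$, $1\le j\le n$, in which $\alpha_j$ and $\beta_j$ depend only on $x_1,\dots,x_{j-1}$. Its *output* $\xi(p)\in\Re^n$ is defined recursively by

$$\xi_j(p)=\beta_j(\xi(p))+(p-2)\,\alpha_j(\xi(p))^2. \tag{2.1}$$

The reason for this form is that, for small $u$, the $l_p$ center of the four numbers $1+u$, $1-u$, $-1$, $-1$ is approximately $(p-2)u^2/4$.

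Given $\delta>0$, put

$$u_j=\delta\,\alpha_j(x),\qquad y_j=\tfrac14\delta^2\big(x_j-\beta_j(x)\big).$$

We associate with the program the problem whose $j$th block of residuals is

$$\delta^{3(j-1)}\big(1+u_j-y_j,\ \ 1-u_j-y_j,\ \ 1+y_j,\ \ 1+y_j\big). \tag{2.2}$$

Block $j$ contains $x_j$ and no later unknown, so the matrix has full rank. The factors $\delta^{3(j-1)}$ keep later blocks from disturbing earlier ones.

Fix $P\ge2$. Let $K\ge2$ be an upper bound for $|\xi_j(p)|$ on $1<p\le P$, and for the sum of the absolute values of the coefficients of each $\alpha_j$ and each $\beta_j$, constant terms included. Define the *defect* $d(x)\in\Re^n$ by

$$d_j(x)=x_j-\beta_j(x)-(p-2)\alpha_j(x)^2.$$

**LEMMA 1.** *Let $1<p\le P$, $0<\epsilon\le1$ and $\gamma=\epsilon(5PK^3)^{-n}$. The map $x\mapsto d(x)$ is a homeomorphism of $\Re^n$, and $\|d(x)\|_\infty\le\gamma$ implies $\|x-\xi(p)\|_\infty\le\epsilon$.*

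*Proof.* The map is triangular, and solving successively for $x_1,\dots,x_n$ gives a polynomial inverse.

Let $\Delta_j=\max_{i\le j}|x_i-\xi_i|$ and $\Delta_0=0$. If $\Delta_{j-1}\le1$, then $|\alpha_j|\le2K^2$ at both $x$ and $\xi$. Hence

$$\Delta_j\le\gamma+(K+4PK^3)\Delta_{j-1}\le\gamma+5PK^3\Delta_{j-1}.$$

By induction, $\Delta_j\le\gamma(5PK^3)^j\le\epsilon$. ∎

**THEOREM 2.** *There is a constant $C_P$, depending only on $P$, with the following property. If $0<\epsilon\le1$ and*

$$0<\delta\le\frac{\epsilon}{C_PK^6(5PK^3)^n},$$

*then the solution of the problem with residuals (2.2) satisfies $\|x(p)-\xi(p)\|_\infty\le\epsilon$ for all $1<p\le P$. All its residuals are positive.*

*Proof.* Constants in $O(\cdot)$ depend only on $P$. Fix $p$, and consider the points $x$ with $\|d(x)\|_\infty\le\gamma$. By Lemma 1, $\|x\|_\infty\le2K$. With $\rho=K^2\delta$ we therefore have $|u_j|\le2\rho$ and $|y_j|\le\rho^2$. If $C_P\ge6$, then $\rho\le1/6$, and the four entries in parentheses in (2.2) lie in $[1/2,3/2]$.

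Near such a point, the objective function divided by $p(p-1)$ is $\sum_j\delta^{3p(j-1)}\Phi(u_j,y_j)$, where

$$\Phi(u,y)=\frac{(1+u-y)^p+(1-u-y)^p+2(1+y)^p}{p(p-1)}.$$

Let $h(t)=((1+t)^{p-1}-1)/(p-1)$. Since $h'(t)=(1+t)^{p-2}$, we have

$$h(t)=t+\tfrac12(p-2)t^2+O(|t|^3)$$

uniformly for $|t|\le1/2$ and $1<p\le P$. At $(u,y)=(u_j,y_j)$ it follows that

$$\Phi_u=h(u-y)-h(-u-y)=O(\rho),$$

$$\Phi_y=2h(y)-h(u-y)-h(-u-y)=4y-(p-2)u^2+O(\rho^3).$$

In particular, $\Phi_y=O(\rho^2)$ and $\Phi_y=\delta^2d_j(x)+O(K^6\delta^3)$.

Now differentiate with respect to $x_j$. Earlier blocks contribute nothing. Block $j$ contributes

$$\tfrac14\delta^{3p(j-1)+4}\big(d_j(x)+O(K^6\delta)\big).$$

A block $l>j$ contributes

$$\delta^{3p(l-1)}\,O(\rho\delta K+\rho^2\delta^2K)=\delta^{3p(l-1)}\,O(K^3\delta^2).$$

Because $\delta^{3p}\le\delta^3\le1/2$, the later blocks together contribute $\delta^{3p(j-1)}O(K^3\delta^5)$.

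Thus the $j$th partial derivative is a positive multiple of $d_j(x)+w_j(x)$, where $w$ is continuous and $\|w(x)\|_\infty=O(K^6\delta)$. For $C_P$ large enough, $\|w(x)\|_\infty\le\gamma$. Regard $x$ as a function of $d$. Then $d\mapsto-w(x)$ maps the cube $[-\gamma,\gamma]^n$ continuously into itself, and by Brouwer's theorem it has a fixed point.

The gradient vanishes at the corresponding $x$. By convexity this point is $x(p)$, and Lemma 1 completes the proof. ∎

The residuals (1.2) belong to the program

$$\xi_j=4\xi_{j-1}+(p-2)(2\xi_{j-1})^2,\qquad \xi_0=1. \tag{2.3}$$

Here $z_j=(2-p)\xi_j$ satisfies $z_j=4z_{j-1}(1-z_{j-1})$ with $z_0=\sin^2\omega$. Hence $z_j=\sin^2(2^j\omega)$, which proves (1.3). Note also that $0\le\xi_j\le4^j$ for $1<p\le2$.

## 3. Properties of the solution path.

Every product in (2.1) carries the factor $p-2$, as it must, since least squares is linear. This turns out to be no restriction on the functions that can be traced. In counting multiplications, we regard additions and multiplications by real constants as free.

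**THEOREM 3.** *Let $f$ be a real polynomial that can be evaluated with $s$ multiplications. For every $P\ge2$ and $\epsilon>0$ there is a problem with $n=2s+2$ unknowns and $8s+8$ residuals such that*

$$|x_n(p)-f(p)|\le\epsilon\qquad(1<p\le P).$$

*In particular, $16\sqrt D+8$ residuals suffice for every polynomial of degree at most $D$. Conversely, suppose that, on some interval of positive length, every such polynomial is a uniform limit of components of paths with at most $m$ residuals. Then $m(m+1)\ge D+1$.*

*Proof.* Write each polynomial $g$ arising in the evaluation as

$$g(p)=g(2)+(p-2)\hat g(p).$$

We build a program in which every $\hat g$ is an affine function of the outputs constructed so far. For a constant, $\hat g=0$, and for the input $p$, $\hat g=1$. Linear operations need no new output. A product is a difference of two squares, and

$$\widehat{g^2}=2g(2)\hat g+(p-2)\hat g^2$$

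is one step of the form (2.1). Hence $\hat f$ is available after $2s$ steps. Two more steps give

$$\xi_{n-1}=(p-2)\Big(\frac{\hat f-1}2\Big)^2,\qquad \xi_n=f(2)-\xi_{n-1}+(p-2)\Big(\frac{\hat f+1}2\Big)^2=f(p). \tag{3.1}$$

Theorem 2 proves the first assertion.

For degree $D$ we use the evaluation scheme of Paterson and Stockmeyer [14]. With $k=\lfloor\sqrt D\rfloor+1$, compute $p^2,\dots,p^k$, and apply Horner's rule in $p^k$ with coefficients of degree less than $k$. This takes at most $2(k-1)\le2\sqrt D$ multiplications.

For the converse, fix $D+1$ rational exponents in the interval. For each size of problem, the values of one component at these exponents form a semialgebraic function of $(A,b)$, which has at most $m(m+1)$ entries. Semialgebraic maps, finite unions and closures do not increase dimension [2, §2.8]. The closure of the set of attainable value vectors therefore has dimension at most $m(m+1)$. By interpolation, the hypothesis makes this closure all of $\Re^{D+1}$. ∎

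Next we consider the signs of the residuals. A *strict sign pattern* of a path is a vector $\operatorname{sgn}r(x(p))$ with no zero entry. We need a qualitative form of the weighting used in (2.2).

**LEMMA 4.** *Let $J\subset(1,\infty)$ be a compact interval. Let $\rho(x,y)$ be a vector of affine functions of $x$ and a new scalar unknown $y$, which occurs in at least one of them. Let $y(p)$ minimize $\|\rho(x(p),y)\|_p$. As $\eta\downarrow0$, the solution of the problem with residuals $(r(x),\eta\rho(x,y))$ converges to $(x(p),y(p))$ uniformly on $J$. If $\rho$ contains no new unknown, the solution converges uniformly to $x(p)$.*

*Proof.* Let $\eta_k\downarrow0$ and $p_k\to p$ in $J$, and let $(x^k,y^k)$ be the corresponding solutions. Compare their objective values with those of $(x(p_k),y(p_k))$. Since $\|r(x^k)\|_{p_k}\ge\nu(p_k)$, we obtain

$$\|\rho(x^k,y^k)\|_{p_k}\le\|\rho(x(p_k),y(p_k))\|_{p_k},\qquad \|r(x^k)\|_{p_k}\le\nu(p_k)+o(1).$$

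The sequence is therefore bounded, and by uniqueness every limit point is $(x(p),y(p))$. This implies uniform convergence. The same argument applies when $y$ is absent. ∎

**THEOREM 5.** *A path with $m>n$ has at most $\binom{m-1}{n}$ strict sign patterns. If $m\ge4n$ and $I\subset(1,\infty)$ is any interval of positive length, some path has at least*

$$\big(\lfloor m/(2n)\rfloor-1\big)^n$$

*strict sign patterns with $p\in I$. Thus, for $m\ge4n$, the maximum lies between $(m/(6n))^n$ and $(em/n)^n$.*

*Proof.* The upper bound rests on a fact familiar from weighted least squares [10]: the solution lies in a bounded cell of the arrangement of hyperplanes $r_i(x)=0$.

Indeed, suppose that $r=r(x(p))$ has no zero entry, and put $\lambda_i=|r_i|^{p-1}\operatorname{sgn}r_i$. Then $A\lambda=0$. A recession direction $v$ of the cell satisfies $\lambda_ia_i^Tv\ge0$ for all $i$. These numbers sum to zero, so $A^Tv=0$ and $v=0$.

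An arrangement of $m$ hyperplanes in general position has $\binom{m-1}n$ bounded cells [3]. Any other arrangement has at most this many, because bounded open cells persist under small perturbations.

For the lower bound, let $k=\lfloor m/(2n)\rfloor-1\ge1$. Let $f$ be the polynomial of degree at most $k$ with $f(i)=-1$ for even $i$ and $f(i)=k+1$ for odd $i$, $0\le i\le k$. Put

$$R_1=k+2,\qquad R_{j+1}=1+\max_{|t|\le R_j}|f(t)|,\qquad R=\max_{j\le n}R_j.$$

Choose a noninteger $p_0$ in the interior of $I$, and put $s=p_0-1$. No binomial coefficient $\binom sl$ vanishes. So for each $\gamma>0$ a Vandermonde system determines $v_0,\dots,v_k$ such that the Taylor polynomial of degree $k$ of $\sum_iv_i(1+i\gamma t)^s$ at $t=0$ is $f$. As $\gamma\to0$ we have $v_i=O(\gamma^{-k})$, and the Taylor remainder is $O(\gamma)$ on $[-R,R]$.

We can therefore fix $\gamma\le1/(2kR)$, and then a short compact interval $J\subset I$ about $p_0$, such that

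$$F_p(t)=\frac s{p-1}\sum_{i=0}^kv_i(1+i\gamma t)^{p-1}$$

is within $1/4$ of $f(t)$ for $|t|\le R$ and $p\in J$.

Let $\ell$ be the increasing affine map of $J$ onto $[-1,k+1]$. We construct a problem whose residuals are positive for $p\in J$ and whose solution satisfies

$$|x_1(p)-\ell(p)|<\tfrac12,\qquad |x_{j+1}(p)-f(x_j(p))|<\tfrac12\qquad(p\in J). \tag{3.2}$$

These inequalities imply $|x_j(p)|<R_j$. Theorem 2, applied to a program of length one, supplies $x_1$ with four residuals.

Given $x_1,\dots,x_j$, consider the $k+3$ residuals

$$1-\delta y,\qquad 1+\delta y,\qquad 1+i\gamma x_j-2\delta^2sv_iy\quad(0\le i\le k).$$

For bounded $y$, $|x_j|\le R$ and small $\delta$, they are positive. Differentiate the sum of their $p$th powers with respect to $y$ and divide by $2p\delta^2$. As $\delta\to0$, the result converges to $(p-1)(y-F_p(x_j))$, uniformly for these $y$ and $x_j$ and for $p\in J$. By convexity, the minimizing $y$ is within $1/8$ of $F_p(x_j)$ when $\delta$ is small.

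Append these residuals by Lemma 4, with $x_{j+1}=y$. Strict inequalities on the compact set $J$ survive a small uniform perturbation, so (3.2) and positivity extend to $j+1$.

Finally, append small multiples of the residuals $x_j-i$, for $1\le j\le n$ and $1\le i\le k-1$, preserving (3.2) and the signs of the earlier residuals. We have used at most $n(2k+2)\le m$ residuals. Add constant residuals equal to one to reach $m$.

Take any $(i_1,\dots,i_n)\in\{1,\dots,k\}^n$. On $J$, the function $x_1$ takes values below $0$ and above $k$. Hence there is a closed subinterval $J_1$ with $x_1$ equal to $i_1-1$ and $i_1$ at its two ends, and strictly between these values in its interior. By (3.2), $x_2$ is below $0$ at one end of $J_1$ and above $k$ at the other.

Repeating the argument gives intervals $J_1\supset\dots\supset J_n$. In the interior of $J_n$ we have $i_j-1<x_j(p)<i_j$ for all $j$. The $k^n$ choices give distinct strict sign patterns. ∎

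Between two exponents with different sign patterns, some residual vanishes. A single problem can thus have exponentially many exponents in $(1,2)$ at which there is a zero residual. These are the exponents excluded from the superlinear convergence result for GNCS in [12].

## 4. Comparison between solutions for different $p$.

We now measure the difference between solutions by their objective values. Assume $m\ge2$, and put

$$\Lambda=\log m+\sqrt2,\qquad D(\theta,\theta_0)=\theta\log\frac\theta{\theta_0}+(1-\theta)\log\frac{1-\theta}{1-\theta_0}.$$

The next result applies in particular to the set of residual vectors of (1.1).

**THEOREM 6.** *Let $\mathcal C\subset\Re^m$ be nonempty, closed and convex, and let $r$ minimize the $l_{p_0}$ norm on $\mathcal C$, where $1<p_0<\infty$. Then for every $1\le p\le\infty$,*

$$\|r\|_p\le\exp\big(\Lambda^2D(1/p,1/p_0)\big)\min_{r'\in\mathcal C}\|r'\|_p. \tag{4.1}$$

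*Consequently, let $0<\epsilon\le1$, $N=\lceil4\Lambda/\sqrt\epsilon\rceil$ and*

$$\frac1{p_j}=\sin^2\frac{(2j-1)\pi}{4N},\qquad j=1,\dots,N.$$

*For every $1\le p\le\infty$, one of the minimizers for $p_1,\dots,p_N$ minimizes the $l_p$ norm on $\mathcal C$ to within a factor $1+\epsilon$.*

*Proof.* For $v\ne0$ and $0<\theta<1$, let

$$L_v(\theta)=\log\|v\|_{1/\theta},\qquad \mu_i=\frac{|v_i|^{1/\theta}}{\sum_l|v_l|^{1/\theta}}.$$

Regard $Y=\log(1/\mu_i)$ as a random variable with respect to the probabilities $\mu_i$. Differentiation gives

$$L_v'(\theta)=\mathrm E\,Y,\qquad L_v''(\theta)=\frac{\operatorname{Var}Y}\theta.$$

For $t\ge0$, the event $Y>\log m+t$ consists of at most $m$ indices, each of probability less than $e^{-t}/m$. Its probability is at most $e^{-t}$, so $\mathrm E\,(Y-\log m)_+^2\le2$. As $Y\ge0$, this gives $\mathrm E\,Y^2\le\Lambda^2$ and $L_v''\le\Lambda^2/\theta$.

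We may assume $r\ne0$. Put $\lambda_i=|r_i|^{p_0-1}\operatorname{sgn}r_i$. Optimality gives $\lambda^Tr'\ge\lambda^Tr$ for $r'\in\mathcal C$. With $\theta=1/p$, Hölder's inequality then shows that

$$\log\frac{\|r\|_p}{\|r'\|_p}\le g(\theta),\qquad\text{where}\quad g(\theta)=L_r(\theta)+L_\lambda(1-\theta)-\log\lambda^Tr.$$

At $\theta_0=1/p_0$ we have $g(\theta_0)=0$. The probabilities associated with $(r,\theta_0)$ and with $(\lambda,1-\theta_0)$ are the same, so $g'(\theta_0)=0$ as well. Moreover,

$$g''(\theta)\le\Lambda^2\Big(\frac1\theta+\frac1{1-\theta}\Big)=\Lambda^2\frac{\partial^2D}{\partial\theta^2}.$$

Integrating twice proves (4.1). The cases $p=1$ and $p=\infty$ follow by continuity.

For the second assertion, write $\theta=\sin^2\omega$ with $0\le\omega\le\pi/2$. Let $h=\pi/(4N)$ and $\omega_j=(2j-1)h$, and choose $j$ with $|\omega-\omega_j|\le h$. Since $\sin2\omega_j\ge\sin2h\ge h$, we have $|\sin(\omega+\omega_j)|\le2\sin2\omega_j$. With $\theta_j=1/p_j$, the inequality $\log t\le t-1$ gives

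$$D(\theta,\theta_j)\le\frac{(\theta-\theta_j)^2}{\theta_j(1-\theta_j)}=\frac{4\sin^2(\omega-\omega_j)\sin^2(\omega+\omega_j)}{\sin^22\omega_j}\le\frac{\pi^2}{N^2}.$$

Finally, $\pi^2\Lambda^2/N^2\le\pi^2\epsilon/16\le\log(1+\epsilon)$. ∎

For the lower bound we use the following inequality of Ball, Carlen and Lieb [1].

**THEOREM 7.** *For $1<p\le2$ and $u,v\in\Re^m$,*

$$\|u+v\|_p^2+\|u-v\|_p^2\ge2\|u\|_p^2+2(p-1)\|v\|_p^2.$$

Apply it to half the sum and half the difference of $r(x)$ and $r(x(p))$. Their midpoint is a residual vector, so

$$(p-1)\|r(x)-r(x(p))\|_p^2\le2\big(\|r(x)\|_p^2-\nu(p)^2\big). \tag{4.2}$$

Together, (4.1) and (4.2) show that on a compact subinterval of $(1,2]$ the optimal residual vector changes at a rate $O(\log m)$ relative to its norm. The rapid variation in (1.3) is therefore possible only because $A$ is ill-conditioned.

**THEOREM 8.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For every sufficiently large $m$ there is a problem with at most $m$ residuals and $O(\log m)$ unknowns such that, for $0<\epsilon\le\epsilon_0$, any set containing a $(1+\epsilon)$-approximate minimizer of $\|r(x)\|_p$ for every $p\in[5/4,3/2]$ has at least $c\,\epsilon^{-1/2}\log m$ points.*

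*Proof.* Let

$$k=\lfloor\sqrt m\rfloor,\qquad N=\lfloor(\log k)/15\rfloor,\qquad u_j=\tfrac23\log k+2j.$$

The unknowns are $y_1,\dots,y_N$, with one of them eliminated by the equation $\sum y_j=1$. For each $j$, take the residual $e^jy_j$ once and the residual $e^{j-u_j}y_j$ exactly $k$ times. For large $m$ this makes $N(k+1)\le m$ residuals.

Use $u=(\log k)/p$ as the parameter. The objective function is $\sum_jR_j^p|y_j|^p$, where

$$\log R_j=j+S(u-u_j,p),\qquad S(t,p)=\frac1p\log(1+e^{pt}).$$

Note that $t_+\le S(t,p)\le t_++\log2$. The solution is $y_j=R_j^{-q}/\sum_iR_i^{-q}$.

Consider the windows $W_j=[u_j,u_j+1]$, $1\le j<N$. They correspond to exponents in $[5/4,3/2]$, for which $3\le q\le5$. On $W_j$,

$$R_i\ge e^{j+|i-j|}\ \text{ for all }i,\qquad R_j,R_{j+1}\le2e^{j+1}.$$

Hence $\nu(p)\le2e^{j+1}$, and both $y_j$ and $y_{j+1}$ are at least an absolute constant $c_1>0$.

Suppose that $y'$ is a $(1+\epsilon)$-approximate minimizer at some $u\in W_j$. By (4.2), $R_i|y_i'-y_i|\le5\sqrt\epsilon\,\nu(p)$, and so

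$$|y'_i-y_i|\le28\sqrt\epsilon\,e^{-|i-j|}. \tag{4.3}$$

For $\epsilon_0$ small this gives $\|y'\|_1\le2$ and $y'_j,y'_{j+1}\ge c_1/2$. One point $y'$ can therefore serve in at most $4/c_1$ windows.

Within $W_j$, put $t=u-u_j\in[0,1]$ and

$$G=\log\frac{y_{j+1}}{y_j}=q\big(S(t,p)-S(t-2,p)-1\big).$$

On $[0,1]\times[5/4,3/2]$, the derivative $\partial G/\partial p$ is bounded, and

$$\frac{\partial G}{\partial t}\ge3\Big(\frac12-\frac1{1+e^{5/4}}\Big)>\frac34.$$

Since $dp/du=-p^2/\log k$, we get $dG/du\ge1/2$ for large $k$.

By (4.3), $G$ is within $O(\sqrt\epsilon)$ of $\log(y'_{j+1}/y'_j)$ wherever $y'$ is an approximate minimizer. The set of such $u$ in $W_j$ thus has diameter $O(\sqrt\epsilon)$. Each point $y'$ serves a set of total length $O(\sqrt\epsilon)$, while the windows have total length $N-1$. The result follows. ∎

## 5. An application to spike errors.

Suppose that the data are exact except for one spike. Adding $A^T\bar x$ to $b$ adds $\bar x$ to every solution, and scaling $b$ scales every solution. We may therefore take the true model to be zero and $b=e_1$, the first unit vector. The reconstruction error is then

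$$E(p)=\|x(p)\|_\infty.$$

Part of the behavior observed in [11] holds in general. The fraction $\tau(p)=a_1^Tx(p)$ of the spike absorbed by the fit, once it is at most one half, can only decrease as $p$ is lowered.

**LEMMA 9.** *Let $b=e_1$ and $a_1\ne0$. Let $c(p)$ be the minimum of $\|(a_2^Tx,\dots,a_m^Tx)\|_p$ subject to $a_1^Tx=1$, attained at $z(p)$. Then*

$$x(p)=\tau(p)z(p),\qquad \tau(p)=\frac1{1+c(p)^q}.$$

*If $\tau(p_0)\le1/2$, then $\tau$ is nondecreasing on $(1,p_0]$.*

*Proof.* Subject to $a_1^Tx=\tau$, the least objective value is $|1-\tau|^p+c(p)^p|\tau|^p$, attained at $\tau z(p)$. Minimizing over $\tau$ gives the formula.

Both $c(p)$ and $q$ are nonincreasing in $p$. If $\tau(p_0)\le1/2$, then $c(p)\ge1$ on $(1,p_0]$, and so $c(p)^q$ is nonincreasing there. ∎

Lemma 9 also converts any problem into one with a single spike. Given $(A,b)$ with path $x(p)$, choose $M>0$ with $M\ge\|b\|_1$, and choose $\kappa\in\{0,2\}$. Introduce an unknown $x_0$, and take the residuals

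$$x_0-1,\qquad \kappa\text{ copies of }x_0,\qquad (A^Tx-x_0b)/M. \tag{5.1}$$

The data vector is $e_1$. Here $c(p)^p=\kappa+(\nu(p)/M)^p\le\kappa+1$, so the solution is

$$\tau(p)\,(1,x(p)),\qquad \frac1{1+(\kappa+1)^{1/(p-1)}}\le\tau(p)\le1. \tag{5.2}$$

When $\kappa=2$, the faulty measurement is repeated twice without error. Since $|x_0-1|+2|x_0|\ge1+|x_0|$, the $l_1$ solution is then unique and equal to the true model.

**THEOREM 10.** *Let $n\ge2$ and $\Gamma>1$. There is a problem with $n+1$ unknowns, $4n+3$ residuals and a single spike whose unique $l_1$ solution is the true model, and there are exponents*

$$\tfrac32=p_1>p_2>\dots>p_{2^{n-1}}>1$$

*such that $E(p_i)\le1$ for odd $i$ and $E(p_i)\ge\Gamma$ for even $i$.*

*Proof.* Put $p_i=2-\sin^2\omega_i$, where $\omega_i=(2^{n-1}+i-1)\pi/2^{n+1}$. The output of (2.3) satisfies $\xi_n(p_i)=0$ for odd $i$ and $\xi_n(p_i)\ge1$ for even $i$.

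Apply Theorem 2 with accuracy $1/\Gamma'$, where $\Gamma'\ge1$. Rescale the unknowns so that $x_n$ is multiplied by $\Gamma'$ and the others are divided by $4^n+1$. Then $\|x(p_i)\|_\infty\le1$ for odd $i$, and $x_n(p_i)\ge\Gamma'-1$ for even $i$.

Now form (5.1) with $\kappa=2$. By (5.2), the numbers $\tau(p_i)$ are at most one and have a positive lower bound depending only on $n$. It suffices to take $\Gamma'$ large. ∎

The matrices used so far have entries of very different sizes. Binary expansion with carries removes this feature without changing the path.

**LEMMA 11.** *Let $A$ have integer entries of absolute value less than $2^B$, and let $b=2^le_1$ with $l$ an integer, $0\le l<B$. One can construct, in time polynomial in $m$, $n$ and $B$, a problem with $3Bm$ residuals, a 0-1 matrix of full rank and a unit data vector, whose solution for every $1<p<\infty$ has the form $(x(p),z(p))$ with*

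$$\|z(p)\|_\infty\le4(\|x(p)\|_1+2).$$

*Proof.* Index $\Re^{3B}$ by pairs $(t,i)$ with $0\le t<B$ and $i=1,2,3$. Let $g_{t,1}=g_{t,2}=2^t$ and $g_{t,3}=-2^t$.

Define a 0-1 matrix $H$ as follows. It maps the vector $z$ with the $3B-1$ components $f_t,f'_t$ $(0\le t<B)$ and $h_t$ $(0\le t<B-1)$ to the vector $v$ given by

$$v_{t,1}=f_t+h_t,\qquad v_{t,2}=f'_t+h_t,\qquad v_{t,3}=f_t+f'_t+h_{t-1},$$

where $h_{-1}=h_{B-1}=0$. Then

$$v_{t,1}+v_{t,2}-v_{t,3}=2h_t-h_{t-1}.$$

Multiplying by $2^t$ and summing gives $g^Tv=0$. By induction the same identity gives $|h_t|\le3\|v\|_\infty$, and hence $\|z\|_\infty\le4\|Hz\|_\infty$. Thus $H$ is injective and its range is $g^\perp$.

Binary expansion gives 0-1 matrices $G_i$ with $g^TG_i=a_i^T$. Let $d_1$ be the unit vector with index $(l,1)$, and let $d_i=0$ for $i>1$. Replace the residual $r_i(x)$ by the block

$$G_ix+Hz_i-d_i,$$

which has its own new unknowns $z_i$.

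As $z_i$ varies, the block ranges over all $v$ with $g^Tv=r_i(x)$. Its least $l_p$ norm is $|r_i(x)|/\|g\|_q$. The factor $\|g\|_q$ is the same for all $i$, so the minimizing $x$ is unchanged. The new matrix has full rank because $A^T$ and $H$ are injective.

Comparison with the zero vector shows that the optimal residual vector has norm at most one. Hence $\|Hz_i\|_\infty\le\|x(p)\|_1+2$, and the bound follows. ∎

**THEOREM 12.** *There is an absolute constant $\gamma>0$ such that, for every fixed interval $I\subset(1,2]$ of positive length, it is NP-hard to approximate $\inf_{p\in I}E(p)$ within a factor $2^{m^\gamma}$. This holds for 0-1 matrices $A$ and $b=e_1$.*

*Proof.* We reduce from the NP-complete subset sum problem [7]. Given positive integers $w_1,\dots,w_k,T$, it asks whether $\sum w_i\zeta_i=T$ for some $\zeta\in\{0,1\}^k$. Let $N$ be the length of the input, which we may assume is large. Put $S=T+\sum w_i$ and $L=CN$, where $C$ is a large absolute integer constant.

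Run the program (2.3) for $kL+1$ steps, and put

$$z_i=(2-p)\xi_{iL}=\sin^2(2^{iL}\omega)\in[0,1].$$

Define

$$Q(p)=\Big(\sum_iw_iz_i-T\Big)^2+\sum_iw_i^2z_i(1-z_i).$$

This is the expectation of $(\sum w_iZ_i-T)^2$ for independent 0-1 variables $Z_i$ with means $z_i$. If the instance has no solution, then $Q(p)\ge1$ throughout $(1,2]$.

Suppose instead that $\zeta$ is a solution. For large $L$, there is a multiple $\theta_0$ of $2^{-L}$ such that all $\omega\in[\pi\theta_0,\pi(\theta_0+2^{-L})]$ correspond to exponents in $I$. Take

$$\omega=\pi\Big(\theta_0+\sum_{i=1}^k\zeta_i2^{-iL-1}\Big).$$

Modulo $\pi$, the angle $2^{iL}\omega$ is within $\pi2^{-L}$ of $\zeta_i\pi/2$. Hence $|z_i-\zeta_i|\le\pi^24^{-L}$. The probability that $Z\ne\zeta$ is at most $k\pi^24^{-L}$, so at this exponent

$$Q(p)\le\pi^2kS^24^{-L}.$$

Three more program steps compute $Q$. The first is

$$V=2T\sigma-\tfrac14\sum_iw_i^2\xi_{iL+1}+(p-2)\sigma^2,\qquad\text{where }\sigma=\sum_iw_i\xi_{iL}.$$

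Since $z_i(1-z_i)=(2-p)\xi_{iL+1}/4$, we have $Q=T^2+(p-2)V$. The other two steps are those of (3.1).

The program has length $n=kL+4$ and dyadic coefficients. For $P=2$, its bound $K$ can be taken to be a power of two with $\log K=O(N+kL)$. Apply Theorem 2 with accuracy $4^{-L}$ and with $\delta$ a power of two. The resulting data are dyadic rationals whose lengths are polynomial in $N$.

Rescale the unknowns so that $x_n$ is multiplied by $2^L$ and the others are divided by $2K$. For $C$ large we have $2^L\ge\pi^2kS^2+1$. So if the instance has a solution, then $\|x(p)\|_\infty\le1$ for some $p\in I$. Otherwise $x_n(p)\ge2^{L-1}$ for all $p\in I$.

Form (5.1) with $\kappa=0$ and $M$ a power of two. By (5.2), this multiplies the solution by a number in $[1/2,1]$ and adds one component of size at most one. Clear denominators by a power of two, apply Lemma 11, and list the residual containing the spike first. The final problem has $m\le N^{O(1)}$, and

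$$\inf_IE\le4(n+3)\ \text{ if the instance has a solution},\qquad \inf_IE\ge2^{L-2}\ \text{ otherwise}.$$

For $C$ large, the ratio of these bounds exceeds $2^{2N}$. Choose $\gamma$ so that $m^\gamma\le N$. An approximation within the stated factor then decides the instance. ∎

In this reduction the gap is carried by one component of $x(p)$. That component is the prediction error on a withheld, noise-free measurement of the corresponding unknown. Minimizing a validation error over $p$ is therefore NP-hard as well.

## 6. Conclusion.

The solution of an $l_p$ problem can trace any polynomial in $p$, using a number of residuals proportional to the number of multiplications needed to evaluate it. Resistance to a single spike need not improve steadily as $p$ decreases, and the least reconstruction error over an interval of exponents is NP-hard to approximate. On the other hand, $O(\epsilon^{-1/2}\log m)$ solutions account for all exponents as far as the objective value is concerned, and in general this order cannot be reduced.

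The negative results concern the worst case. They use ill-conditioned matrices, and we do not claim that the 0-1 matrices of §5 arise from straight rays. They do not contradict the experiments of [11], but they show that the regular behavior seen there depends on the particular problem. We have not determined the largest possible number of oscillations of one component, nor the best dependence on $m$ of the count in Theorem 6 when $n$ is fixed.
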